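# Minimax inference for threshold modified treatment policies when the data choose the threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower-threshold clamp raises every treatment below $\delta$ to $\delta$. Under Hölder smoothness $\beta$ and polynomial thinning $\kappa$, the minimax risk for its mean outcome at a preset threshold is known to be of order $n^{-1/2}+\delta^{\kappa+1}h^\beta$, where $nh^{2\beta+1}(\delta+h)^\kappa=1$. This paper lets the analyst move the threshold within $[\delta,\delta+\eta]$ after seeing the data, and scores the estimate against the mean of the policy actually chosen. This freedom can make the problem strictly easier. The minimax risk and the minimax honest expected length are both of order
$$n^{-1/2}+\delta^{\kappa+1}h^\beta\,\Lambda^{-\min\{\beta,1/2\}/(2\beta+1)},\qquad \Lambda=\log(e+\eta/h),$$
with an extra factor $\{\log(e\Lambda)\}^{3/4}$ in the second term when $\beta=1/2$. If the choice may use only $b$ nats of information about the outcomes, $\Lambda$ is replaced by $\min\{1+b,\Lambda\}$. In particular, choosing from covariates and treatments alone gains nothing. The optimal procedure selects a threshold at which the smoothing bias can be predicted from other thresholds. Selection enlarges the root-$n$ regime, and it leaves the continuity-only frontier unchanged.

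## 1 Introduction

A threshold policy enforces a minimum dose: a unit whose natural treatment is $a$ receives $\max\{a,\delta\}$. CausalSmith [2026] determined how accurately the mean outcome $\theta_\delta(P)$ of this policy can be estimated. The policy places mass of order $\delta^{\kappa+1}$ on the single dose $\delta$, so the target inherits the difficulty of pointwise regression. The minimax risk and honest length are of order
$$r_n=n^{-1/2}+\delta^{\kappa+1}h^\beta,\qquad nh^{2\beta+1}(\delta+h)^\kappa=1.$$

That lower bound holds at every deterministic threshold. The exact threshold, however, is often negotiable: an investigator studying a floor of 30 minutes of daily exercise might accept an answer about 31 minutes. *Is the frontier still a barrier if the data may choose among the acceptable thresholds?* A procedure now reports a pair $(\widehat\delta,\widehat\theta)$ with $\widehat\delta\in[\delta,\delta+\eta]$, and its loss is $|\widehat\theta-\theta_{\widehat\delta}(P)|$. The target is still the population mean of one exact, explicitly named clamp.

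One might expect the barrier to remain, because the regression can be equally rough near every candidate and outcome-dependent selection adds bias. The first main result, Theorem 1, shows that the barrier falls and gives the exact new order. For a fixed window of positive thresholds, the rate $n^{-\beta/(2\beta+1)}$ improves to
$$
\begin{cases}
(n\log n)^{-\beta/(2\beta+1)}, & \beta<1/2,\\
(n\log n)^{-1/4}(\log\log n)^{3/4}, & \beta=1/2,\\
n^{-\beta/(2\beta+1)}(\log n)^{-1/(4\beta+2)}, & \beta>1/2.
\end{cases}
$$
The improvement is uniform over the original model and needs no self-similarity, margin, or shape condition. The second main result, Theorem 2, gives the same order for honest interval length.

The phase diagram in Theorem 3 says exactly when selection helps. It also shows that selection moves the boundary of the root-$n$ regime, for example from $n^{-1/10}$ to $(\log n/n)^{1/10}$ when $\beta=\kappa=1$. Theorem 4 shows that selection does not help under continuity alone.

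**Standing conditions.** The following constants are fixed and known: $J\ge1$, $\beta>0$, $L>0$, $\kappa\ge0$, $0<c_-\le\kappa+1\le c_+$, $0<p_{\min}\le1/J$, $\bar\delta\in(0,1)$, $\alpha\in(0,1/2)$, and $\Gamma\ge1$. Positive constants $c,C$ depend only on these and may change between occurrences. The quantities $\delta,\eta,b$ may depend on $n$, and this dependence is usually suppressed.

Section 2 reviews related work and Section 3 defines the decision problem. Section 4 constructs the procedure and Section 5 states the main results. Sections 6 and 7 treat the causal and continuity-only models, and Section 8 discusses scope. The proofs are in the appendices.

## 2 Related work

Policies that depend on the natural treatment value were developed by Haneuse and Rotnitzky [2013], Young et al. [2014], and Díaz et al. [2021]. The model and the benchmark $r_n$ used here come from CausalSmith [2026], which builds on pointwise regression theory [Stone, 1980, Gaïffas, 2005]. Chen and Gao [2026] obtain minimax rates for the related problem of integrating a regression over a submanifold. In these problems the target is determined before sampling.

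A second literature lets the data determine the target. Crump et al. [2009] trim on the propensity score to improve precision, and Hubbard et al. [2016] give a general sample-splitting framework. Aronow [2016] shows that an estimator of an average effect is superefficient for a suitably defined data-adaptive local effect. That note shares the message that moving the target can buy precision. Here the procedure must name its target from a prescribed family of irregular parameters, and the selection rule and estimator are optimized jointly in the minimax sense.

Work on inference after selection usually takes the selection rule as given. Andrews et al. [2024] construct intervals for the winner of a comparison. Efron [2011] corrects selection bias by pooling across candidates, in the compound-decision tradition of Robbins [1951]. Weinstein [2021] studies oracle risks for a selected mean, including bounded normal means. The pooled correction below follows this tradition, with smoothing bias as the pooled quantity. Russo and Zou [2020] bound the harm caused by selection through mutual information. The information budget below is modeled on theirs, and their argument is one step of the lower bound. In the present problem the budget also measures the attainable benefit.

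The closest phenomenon outside this literature is selective prediction. Drucker [2013] shows that a forecaster who chooses the prediction window can predict the average of an arbitrary bounded sequence with squared error $O(1/\log n)$, and Qiao and Valiant [2019] prove this optimal. Their optimal window is drawn independently of the data. The analogous strategy gains nothing here.

Three further devices are borrowed. Reducing variances by a random linear tilt comes from spin-glass theory and stochastic localization [Ghirlanda and Guerra, 1998, Eldan, 2020]. The selection weights have the product form of betting capital processes [Waudby-Smith and Ramdas, 2024]. The integration by parts in the lower bound is in the spirit of the van Trees inequality [Gill and Levit, 1995].

## 3 Setup and assumptions

The observations $O_i=(X_i,A_i,Y_i)\in\{1,\dots,J\}\times[0,1]^2$, $i=1,\dots,n$, are independent with law $P$. The *design* is $(X_i,A_i)_{i\le n}$. Put $\ell=\lceil\beta\rceil-1$, and let $\Pi$ denote projection onto $[0,1]$.

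**Definition 1 (Model class).** The class $\mathcal M$ consists of the laws satisfying the following conditions in every stratum $x$.

- **(Stratum mass.)** $P(X=x)\ge p_{\min}$.
- **(Polynomial thinning.)** Given $X=x$, the treatment has a density with $c_-a^\kappa\le\pi_x(a)\le c_+a^\kappa$ almost everywhere.
- **(Hölder regression.)** The regression $\mu_x(a)=\mathbb E[Y\mid X=x,A=a]$ has a continuous $[0,1]$-valued version such that, for $a,a'\in[0,1]$,
$$\Big|\mu_x(a')-\sum_{m=0}^{\ell}\mu_x^{(m)}(a)\frac{(a'-a)^m}{m!}\Big|\le L|a'-a|^\beta.$$

**Definition 2 (Clamp mean).** For $u\in[0,\bar\delta]$, put $Q_x(u)=P(X=x,A\le u)$ and
$$\theta_u(P)=\mathbb E_P[Y\mathbf 1\{A>u\}]+\sum_xQ_x(u)\mu_x(u).$$

**Definition 3 (Selection rules).** A configuration $(\delta,\eta,b)$ satisfies $0\le\eta\le\Gamma\delta$, $\delta+\eta\le\bar\delta$, and $b\in[0,\infty]$. An admissible selection rule is a statistic $\widehat\delta\in[\delta,\delta+\eta]$ whose conditional mutual information with the outcomes obeys
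$$I_P(\widehat\delta;Y_1,\dots,Y_n\mid\text{design})\le b\qquad\text{for all }P\in\mathcal M.$$
All procedures may use auxiliary random numbers.

The value $b=\infty$ imposes no restriction. The value $b=0$ allows arbitrary use of the design but no use of the outcomes.

**Definition 4 (Minimax criteria).** With infima over admissible selection rules, estimators $\widehat\theta$, and intervals $\widehat C$, set
$$R_n^{\rm sel}=\inf_{\widehat\delta,\widehat\theta}\ \sup_{P\in\mathcal M}\mathbb E_P|\widehat\theta-\theta_{\widehat\delta}(P)|,\qquad
L_n^{\rm sel}=\inf_{(\widehat\delta,\widehat C)\text{ honest}}\ \sup_{P\in\mathcal M}\mathbb E_P\operatorname{len}(\widehat C).$$
A pair is honest if $\theta_{\widehat\delta}(P)\in\widehat C$ with probability at least $1-\alpha$ under every $P\in\mathcal M$.

**Definition 5 (Selection frontier).** Let $h>0$ solve $nh^{2\beta+1}(\delta+h)^\kappa=1$. Define
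$$\Lambda=\min\{1+b,\ \log(e+\eta/h)\},\qquad
G_\beta(\Lambda)=\begin{cases}\Lambda^{-\beta/(2\beta+1)},&\beta<1/2,\\ \Lambda^{-1/4}\{\log(e\Lambda)\}^{3/4},&\beta=1/2,\\ \Lambda^{-1/(4\beta+2)},&\beta>1/2,\end{cases}$$
and
$$\rho_n=n^{-1/2}+\delta^{\kappa+1}h^\beta G_\beta(\Lambda).$$

Put $\Xi=\beta\kappa+2\beta+\kappa+1$ and $\delta_{{\rm crit},n}=n^{-1/(2\Xi)}$. For $\delta>0$, the balance equation gives $h\le(n\delta^\kappa)^{-1/(2\beta+1)}$. Hence
$$\delta^{\kappa+1}h^\beta\le n^{-1/2}(\delta/\delta_{{\rm crit},n})^{\Xi/(2\beta+1)},\tag{1}$$
and the two sides have the same order when $h\le\delta$.

The following results are quoted from CausalSmith [2026, Theorems 1 and 5]. Let $\mathcal M_{\rm cont}$ be the class obtained by replacing the Hölder condition with continuity of each $\mu_x$ on $[0,\bar\delta]$.

**Proposition 1 (Preset thresholds).** *For every deterministic sequence $\delta\in[0,\bar\delta]$ and all sufficiently large $n$, some estimator of $\theta_\delta$ has worst-case absolute risk at most $Cr_n$ over $\mathcal M$. Some estimator has worst-case absolute risk at most $C(n^{-1/2}+\delta^{\kappa+1})$ over $\mathcal M_{\rm cont}$.*

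## 4 Selection, estimation, and honest intervals

An oversmoothed local fit has small variance and an unknown bias. The average of that bias over many candidate thresholds can be estimated accurately. It therefore suffices to draw the threshold from a distribution that covers many candidates with nearly equal biases.

A random exponential tilt produces such a distribution. Given numbers $S_k\in[-B,B]$, let $q_k(t)\propto e^{tS_k}$. The mean of $S$ under $q(t)$ stays in $[-B,B]$, and its derivative in $t$ is the variance of $S$. For $t$ uniform on $[0,\tau]$, the expected variance is thus at most $2B/\tau$, whatever the numbers are. The procedure implements this tilt with noisy data, at several bandwidths simultaneously.

**Definition 6 (Scales, candidates, and local fits).** Let $K=1+\lfloor\log_2\Lambda^{1/(2\beta+1)}\rfloor$. For $|j|\le K$, define the bandwidth, bias scale, and noise scale
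$$g_j=2^{-j}h,\qquad B_j=g_j^\beta,\qquad\sigma_j=2^{j/2}h^\beta.$$
For $-K<j\le K$, put
$$\Sigma=\sum_{-K<j'\le K}(B_{j'}\sigma_{j'})^{2/3},\qquad\omega_j=\frac{(B_j\sigma_j)^{2/3}}{\Sigma},\qquad\tau_j=\frac{\epsilon\sqrt{\Lambda\omega_j}}{\sigma_j},$$
where $\epsilon\in(0,1]$ is the constant fixed in Lemma 5. The candidate thresholds are
$$u_k=\delta+(k-1)g_{-K},\qquad 1\le k\le N:=\min\{\lfloor e^b\rfloor,\ 1+\lfloor\eta/g_{-K}\rfloor\}.$$

Split the sample into deterministic blocks $I_0,\dots,I_3$, each of size at least $\lfloor n/4\rfloor$. For $r\in\{0,1,2\}$, fit a polynomial of degree $\ell$ by least squares to the observations in $I_r$ with $X_i=x$ and $A_i\in[u_k,u_k+g_j)$. Write its value at $u_k$ as
$$\widehat m^r_{kxj}=\sum_iw^r_{kxj}(i)Y_i,$$
where unused observations have weight zero.

**Algorithm 1 (Tilted threshold selection).** If $\delta\le\delta_{{\rm crit},n}$, output $\delta$ and the first estimator of Proposition 1. Otherwise proceed as follows.

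1. Compute the pilots $\bar\mu_{kx}=\Pi(\widehat m^0_{kx,-K})$.
2. Draw independent $t_{xj}$ uniformly from $[0,\tau_j]$, and set
$$\gamma_{ki}=\sum_x\sum_{-K<j\le K}t_{xj}\{w^1_{kxj}(i)-w^1_{kx,j-1}(i)\}.$$
3. Compute
$$W_k=\prod_{i\in I_1}\{1+\gamma_{ki}(Y_i-\bar\mu_{kX_i})\},\qquad\widehat q_k=\frac{W_k}{\sum_{k'}W_{k'}}.$$
Draw $\widehat k$ from $\widehat q$ and set $\widehat\delta=u_{\widehat k}$.
4. Add a pooled bias correction to the coarsest fit:
$$\widetilde\mu_x=\widehat m^2_{\widehat kx,-K}+\sum_k\widehat q_k\big(\widehat m^2_{kxK}-\widehat m^2_{kx,-K}\big).$$
5. Output $\widehat\delta$ and
$$\widehat\theta=\frac1{|I_3|}\sum_{i\in I_3}\Big[Y_i\mathbf 1\{A_i>\widehat\delta\}+\Pi(\widetilde\mu_{X_i})\mathbf 1\{A_i\le\widehat\delta\}\Big].$$

If a local fit is singular or some $|\gamma_{ki}|$ exceeds $1/2$, output $(\delta,1/2)$ instead.

The selected threshold takes at most $N\le e^b$ values, so it is admissible. The conditional mean of $W_k$ depends on the outcome law only through the regression. Unknown, location-dependent outcome variances therefore do not distort the tilt.

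**Algorithm 2 (Honest interval).** With $C_\star$ the constant in Theorem 1, report $\widehat\delta$ and
$$\mathrm{CI}_n=[\widehat\theta-C_\star\rho_n/\alpha,\ \widehat\theta+C_\star\rho_n/\alpha]\cap[0,1].$$

## 5 Main statistical results

**Theorem 1 (Minimax selection frontier).** *There are constants $c,C_\star>0$ such that, for every sequence of configurations and all sufficiently large $n$, the output of Algorithm 1 satisfies*
$$c\rho_n\le R_n^{\rm sel}\le\sup_{P\in\mathcal M}\mathbb E_P|\widehat\theta-\theta_{\widehat\delta}(P)|\le C_\star\rho_n.$$

For $\beta\ne1/2$, the factor $h^\beta G_\beta(\Lambda)$ has the order of $B_K+\sigma_{-K}$. The procedure thus attains both the bias of a bandwidth $\Lambda^{1/(2\beta+1)}$ times smaller than $h$ and the standard error of a bandwidth that many times larger. At $\beta=1/2$, the product $B_j\sigma_j$ is constant in $j$. All intermediate scales then contribute equally, which produces the additional logarithm.

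**Theorem 2 (Honest length frontier).** *For every sequence of configurations and all sufficiently large $n$, Algorithm 2 is honest and*
$$c\rho_n\le L_n^{\rm sel}\le\sup_{P\in\mathcal M}\mathbb E_P\operatorname{len}(\mathrm{CI}_n)\le2C_\star\rho_n/\alpha.$$

The next result expands $\rho_n$ into regimes.

**Theorem 3 (Phase diagram).** *The following statements hold for $R_n^{\rm sel}$ and equally for $L_n^{\rm sel}$.*

- **(When selection helps.)** *$R_n^{\rm sel}=o(r_n)$ if and only if $\delta/\delta_{{\rm crit},n}\to\infty$, $\eta/h\to\infty$, and $b\to\infty$.*
- **(Positive thresholds.)** *If $\delta\to\delta_0>0$, $b=\infty$, and $\eta\ge n^{s}h$ for some fixed $s>0$, then $R_n^{\rm sel}$ has the order in Table 1.*
- **(Root-$n$ boundary.)** *If $\eta=\delta$ and $b=\infty$, then $R_n^{\rm sel}=O(n^{-1/2})$ if and only if*
$$\delta=O\big(\delta_{{\rm crit},n}\,G_\beta(\log n)^{-(2\beta+1)/\Xi}\big).$$
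*For $\beta>1/2$, this boundary is $(\log n/n)^{1/(2\Xi)}$.*

| Smoothness | Preset or outcome-blind threshold | Optimally selected threshold |
|---|---|---|
| $\beta<1/2$ | $n^{-\beta/(2\beta+1)}$ | $(n\log n)^{-\beta/(2\beta+1)}$ |
| $\beta=1/2$ | $n^{-1/4}$ | $(n\log n)^{-1/4}(\log\log n)^{3/4}$ |
| $\beta>1/2$ | $n^{-\beta/(2\beta+1)}$ | $n^{-\beta/(2\beta+1)}(\log n)^{-1/(4\beta+2)}$ |

Table 1: Minimax risk and honest length near a positive threshold. A shrinking window of width $n^sh$ already gives the full improvement.

## 6 Causal interpretation

Let $\mathcal M^{\rm F}$ be the full-data class of CausalSmith [2026]. Its members have observed margin in $\mathcal M$ and satisfy structural consistency, conditional exchangeability, and continuity of the structural mean on $[0,\bar\delta]$. Propositions 2 and 3 of that paper prove two facts. First, the causal mean $\psi_u(P^{\rm F})=\mathbb E[Y(\max\{A,u\})]$ equals $\theta_u(P)$ for every $u\in[0,\bar\delta]$, where $P$ is the observed margin. Second, every $P\in\mathcal M$ is such a margin.

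**Corollary 1 (Causal selection frontier).** *Theorems 1 to 3 hold over $\mathcal M^{\rm F}$ for the target $\psi_{\widehat\delta}(P^{\rm F})$.*

The identity holds for all $u$ at once, so it holds at $\widehat\delta$. The second fact then makes the two decision problems identical. The target is the mean outcome obtained by applying the selected policy to a new unit.

## 7 Continuity-only inference

Under continuity alone, a preset positive threshold admits no uniformly consistent estimator. Selection does not repair this.

**Theorem 4 (No gain under continuity alone).** *Replace $\mathcal M$ by $\mathcal M_{\rm cont}$ in Definitions 3 and 4. For every sequence of configurations, both minimax criteria are of order $n^{-1/2}+\delta^{\kappa+1}$.*

A merely continuous regression can oscillate so quickly that each oscillation contains at most one observation. No candidate then carries enough evidence to determine its local regression value.

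## 8 Discussion, limitations, and open questions

Every individual threshold in the window has minimax risk of order $r_n$, yet the sample can identify a threshold whose mean is known more accurately. The gain depends on the window only through the logarithm of the number of bandwidths it contains. In the atom-dominated regime, the error decreases as a power of the outcome information used for selection, until that logarithm is reached.

**Limitations.** The improvement is logarithmic and the constants are not optimized, so no finite-sample advantage is claimed. The procedure is randomized and uses the class constants. Coverage is averaged over the selection. The threshold is chosen for precision and need not maximize the policy mean. The proofs have not been machine-checked.

**Open questions.** It remains open whether the gain survives when $\beta$ is unknown, and whether it survives when coverage is required conditionally on $\widehat\delta$.

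# Appendices

## A Auxiliary results

In this appendix and in Sections B.1 and B.2, $\delta>\delta_{{\rm crit},n}$ and $n$ is large. Write $G=G_\beta(\Lambda)$.

**Lemma 1 (Scales).**

(a) *We have $\Lambda\le C\log n$, $2^K\le2\Lambda$, $ce^{\Lambda/2}\le N\le n+1$, and $g_{-K}\le\min\{n^{-c}\delta,1-\bar\delta\}$. For $|j|\le K$, we have $g_j+B_j+\sigma_j\le n^{-c}$ and $n\delta^\kappa g_j\asymp\sigma_j^{-2}$.*

(b) *$\sum_{|j|\le K}(B_j/\sigma_j+\sigma_j/B_j)\le C\sqrt\Lambda$, and $B_{-K}^2+\sigma_K^2\le C\Lambda h^{2\beta}$.*

(c) *$B_K+\sigma_{-K}+h^\beta/\Lambda\le Ch^\beta G$, and $\Sigma^{3/2}\Lambda^{-1/2}\asymp h^{2\beta}G^2$.*

*Proof.* The balance equation gives $h\le n^{-1/(2\beta+\kappa+1)}$. Hence $\delta+h\le1$ eventually, and then $h\ge1/n$. Since $2\Xi>2\beta+\kappa+1$, also $h/\delta\le n^{-c}$. Thus $n\delta^\kappa h\asymp h^{-2\beta}$ and $\Lambda\le\log(e+n)$. By definition,
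$$\Lambda^{1/(2\beta+1)}<2^K\le2\Lambda^{1/(2\beta+1)}.\tag{2}$$
These facts give all of (a) except the lower bound on $N$. For that bound, use
$$\lfloor e^b\rfloor\ge\frac{e^\Lambda}{2e},\qquad 1+\Big\lfloor\frac\eta{g_{-K}}\Big\rfloor\ge\frac12\Big(1+\frac\eta{2\Lambda h}\Big)\ge\frac{e^\Lambda}{2e\Lambda}.$$

Part (b) follows from (2) and $B_j/\sigma_j=2^{-j(\beta+1/2)}$. The first claim in (c) also follows from (2). Finally, $B_j\sigma_j=2^{j(1/2-\beta)}h^{2\beta}$. So $\Sigma^{3/2}\asymp2^{K|\beta-1/2|}h^{2\beta}$ for $\beta\ne1/2$, and $\Sigma^{3/2}=(2K)^{3/2}h^{2\beta}$ for $\beta=1/2$. Apply (2) once more. ∎

**Lemma 2 (Near orthogonality of scales).** *Suppose each $f_j\in\mathbb R^n$ has entries bounded by $C_1\sigma_j$ in absolute value and at most $C_1\sigma_j^{-2}$ nonzero entries. Then $\|\sum_jy_jf_j\|^2\le6C_1^3\sum_jy_j^2$ for all real $y_j$.*

*Proof.* For $j\le j'$, summing over the support of $f_{j'}$ gives $|\langle f_j,f_{j'}\rangle|\le C_1^3\sigma_j/\sigma_{j'}=C_1^32^{-(j'-j)/2}$. Now use $|y_jy_{j'}|\le(y_j^2+y_{j'}^2)/2$ and $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$. ∎

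Let $\mathcal F$ be generated by the designs of $I_0,I_1,I_2$ and the outcomes of $I_0$. Put $m^r_{kxj}=\sum_iw^r_{kxj}(i)\mu_x(A_i)$.

**Lemma 3 (Good design).** *For each $P\in\mathcal M$ there is an event $\Omega\in\mathcal F$ of probability at least $1-2/n$ on which the following hold for all $r,k,x,j$.*

(a) *The fit is nonsingular. Its weights sum to one, are bounded by $C\sigma_j^2$ in absolute value, and have at most $C\sigma_j^{-2}$ nonzero entries.*

(b) *$|m^r_{kxj}-\mu_x(u_k)|\le CB_j$ and $|m^1_{kxj}-m^2_{kxj}|\le h^\beta/\Lambda$.*

(c) *$|\bar\mu_{kx}-\mu_x(a)|\le\Lambda^{-1/2}$ for $a\in[u_k,u_k+g_{-K})$.*

*Proof.* Fix $r,k,x,j$, and let $p$ be the probability of $E=\{X=x,\ A\in[u_k,u_k+g_j)\}$. The window lies in $[\delta,(\Gamma+2)\delta]\cap[0,1]$, where $\pi_x\asymp\delta^\kappa$. Hence $\nu:=|I_r|p\asymp\sigma_j^{-2}$. Given $E$, the variable $U=(A-u_k)/g_j$ has density bounded below on $[0,1]$.

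Put $\mathbf v=(1,U,\dots,U^\ell)^\top$. The matrix $\mathsf H=\mathbb E[\mathbf v\mathbf v^\top\mid E]$ therefore has smallest eigenvalue at least $c$. Let $R$ be the Taylor remainder of $\mu_x$ at $u_k$, divided by $LB_j$, so that $|R(A)|\le1$ on $E$. Put $\mathbf f=\mathbb E[\mathbf vR(A)\mid E]$. With sums over the observations of $I_r$ lying in $E$, define
$$\widehat{\mathsf H}=\nu^{-1}\sum\mathbf v_i\mathbf v_i^\top,\qquad\widehat{\mathbf f}=\nu^{-1}\sum\mathbf v_iR(A_i).$$
Each entry is $\nu^{-1}$ times a sum of $|I_r|$ independent variables bounded by one, with second moments at most $p$. Since $\nu\ge n^c$, Bernstein's inequality gives
$$\|\widehat{\mathsf H}-\mathsf H\|+\|\widehat{\mathbf f}-\mathbf f\|\le C\sigma_j\sqrt{\log n}$$
with probability at least $1-n^{-4}$. A union bound makes this simultaneous with probability at least $1-1/n$.

The local count is $\nu\widehat{\mathsf H}_{00}$, and the weights are $\nu^{-1}(\widehat{\mathsf H}^{-1}\mathbf v_i)_0$. Least squares reproduces polynomials of degree $\ell$. This proves (a) and gives
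$$m^r_{kxj}-\mu_x(u_k)=LB_j(\widehat{\mathsf H}^{-1}\widehat{\mathbf f})_0=LB_j\big\{(\mathsf H^{-1}\mathbf f)_0+O(\sigma_j\sqrt{\log n})\big\}.$$
The leading term does not depend on $r$. By Lemma 1(a), the error is $o(h^\beta/\Lambda)$. This proves (b).

Every Taylor polynomial of $\mu_x$ is bounded by $1+L$ on $[0,1]$. By equivalence of norms on polynomials of degree $\ell$, it is $C$-Lipschitz. Thus $|\mu_x(a)-\mu_x(a')|\le C|a-a'|^{\min\{\beta,1\}}$. Hoeffding's inequality given the design, with (a), (b), and a union bound, bounds the error in (c) by
$$C\big(\sigma_{-K}\sqrt{\log n}+B_{-K}+g_{-K}^{\min\{\beta,1\}}\big)\le\Lambda^{-1/2}$$
outside a further event of probability $1/n$. ∎

For the next two lemmas, condition on $\mathcal F$ and assume $\Omega$. Define the increments and the ideal tilt by
$$D_{kxj}=m^1_{kxj}-m^1_{kx,j-1},\qquad\langle t,D_k\rangle=\sum_{x,j}t_{xj}D_{kxj},\qquad q_k(t)=\frac{e^{\langle t,D_k\rangle}}{Z},$$
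where $Z=\sum_ke^{\langle t,D_k\rangle}$.

**Lemma 4 (A random tilt equalizes the bias).** *Fix $x$ and put $S_k=m^1_{kxK}-m^1_{kx,-K}$. Then*
$$\mathbb E_t\operatorname{Var}_{k\sim q(t)}(S_k)\le C\epsilon^{-1}h^{2\beta}G^2.$$

*Proof.* Put $S^{(j)}_k=m^1_{kxK}-m^1_{kxj}$ and $F_{kj}=S_k^{(j-1)}+S_k^{(j)}$. Lemma 3(b) gives $|F_{kj}|\le CB_j$. We have $S^{(-K)}=S$, $S^{(K)}=0$, and $S_k^{(j-1)}-S_k^{(j)}=D_{kxj}$. Telescoping the variances gives
$$\operatorname{Var}_{q(t)}(S_k)=\sum_{-K<j\le K}\operatorname{Cov}_{q(t)}(D_{kxj},F_{kj})=\sum_{-K<j\le K}\frac{\partial}{\partial t_{xj}}\sum_kq_k(t)F_{kj}.$$
Average the $j$th term over $t_{xj}$ first. By the fundamental theorem of calculus, the result is at most $CB_j/\tau_j$. Finally, $\sum_jB_j/\tau_j=\epsilon^{-1}\Sigma^{3/2}\Lambda^{-1/2}$, and Lemma 1(c) applies. ∎

**Lemma 5 (The data implement the tilt).** *For a sufficiently small constant $\epsilon$, the fallback is not used on $\Omega$. Moreover, conditionally on $\mathcal F$ and $t$, all fixed numbers $y_k\ge0$ satisfy*
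$$\mathbb E\sum_k\widehat q_ky_k\le4\sum_kq_k(t)y_k+Ce^{-\Lambda/4}\max_ky_k,\qquad\mathbb E\sum_k\widehat q_k^2\le Ce^{-\Lambda/4}.$$

*Proof.* In each stratum, apply Lemma 2 to $f_j=(w^1_{kxj}-w^1_{kx,j-1})/\sigma_j$. This gives
$$\sum_i\gamma_{ki}^2\le C\sum_j\tau_j^2\sigma_j^2=C\epsilon^2\Lambda.$$
Lemmas 1(b) and 3(b) give $|\langle t,D_k\rangle|\le C\sum_j\tau_jB_j\le C\epsilon\Lambda$. Fix $\epsilon$ so that both bounds are at most $\Lambda/12$. Also $|\gamma_{ki}|\le C\sqrt\Lambda\,\sigma_K\le1/2$ for large $n$. So the fallback is not used and $W_k>0$.

The $W_k$ involve disjoint treatment windows, so they are conditionally independent. Put $d_i=\mu_{X_i}(A_i)-\bar\mu_{kX_i}$. The weights of every fit sum to one, so the pilots cancel and
$$\sum_i\gamma_{ki}d_i=\langle t,D_k\rangle.$$
Lemma 3(c) gives $\sum_i\gamma_{ki}^2d_i^2\le1/12$. Since $\mathbb EW_k=\prod_i(1+\gamma_{ki}d_i)$ and $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
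$$\tfrac12Zq_k(t)\le\mathbb EW_k\le Zq_k(t).$$
The conditional variance of $Y_i$ is at most $1/4\le(1+\gamma_{ki}d_i)^2$. Hence
$$\mathbb EW_k^2\le(\mathbb EW_k)^2\prod_i(1+\gamma_{ki}^2)\le e^{\Lambda/12}Z^2q_k(t)^2.$$
Using $\max_kq_k(t)\le e^{\Lambda/6}/N$ and $N\ge ce^{\Lambda/2}$, we obtain
$$Z^{-2}\sum_k\mathbb EW_k^2\le e^{\Lambda/4}/N\le Ce^{-\Lambda/4}.$$
By Chebyshev's inequality, $\sum_kW_k<Z/4$ has probability at most $Ce^{-\Lambda/4}$. Outside that event, $\widehat q_k\le4W_k/Z$ for every $k$. Splitting each expectation over the event and its complement proves both claims. ∎

## B Proofs of the main results

### B.1 Upper bound

Fix $P\in\mathcal M$ and $x$. Condition on $\mathcal F$ and assume $\Omega$. Put $\xi_{kj}=\widehat m^2_{kxj}-m^2_{kxj}$. Lemma 3(b) gives
$$\widetilde\mu_x-\mu_x(\widehat\delta)=\xi_{\widehat k,-K}+\sum_k\widehat q_k(\xi_{kK}-\xi_{k,-K})+\Big(\sum_k\widehat q_kS_k-S_{\widehat k}\Big)+O\Big(B_K+\frac{h^\beta}\Lambda\Big).\tag{3}$$

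The $\xi_{kj}$ are centered with variance at most $C\sigma_j^2$. They are independent across $k$ and independent of $(\widehat q,\widehat k)$. The first term in (3) therefore has second moment at most $C\sigma_{-K}^2$. By Lemma 5, the second has second moment at most $C\sigma_K^2e^{-\Lambda/4}$.

For the third term, put $\bar S(t)=\sum_kq_k(t)S_k$. The mean minimizes squared deviation, so the second moment of this term satisfies
$$\mathbb E\operatorname{Var}_{k\sim\widehat q}(S_k)\le\mathbb E\sum_k\widehat q_k\{S_k-\bar S(t)\}^2\le4\,\mathbb E_t\operatorname{Var}_{k\sim q(t)}(S_k)+CB_{-K}^2e^{-\Lambda/4}.$$
The last step uses Lemma 5 and $|S_k|\le CB_{-K}$. Since $\Lambda e^{-\Lambda/4}\le CG^2$, Lemmas 1 and 4 yield
$$\mathbb E\big[\mathbf 1_\Omega|\widetilde\mu_x-\mu_x(\widehat\delta)|\big]\le Ch^\beta G.$$

Now condition on the first three blocks and the auxiliary randomness. On $\Omega$, the estimator $\widehat\theta$ averages $|I_3|$ independent $[0,1]$-valued variables. Their mean differs from $\theta_{\widehat\delta}(P)$ by at most $\sum_xQ_x(\widehat\delta)|\widetilde\mu_x-\mu_x(\widehat\delta)|$. Thinning and $\widehat\delta\le(1+\Gamma)\delta$ give $Q_x(\widehat\delta)\le C\delta^{\kappa+1}$. Off $\Omega$, the loss is at most one. Hence
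$$\mathbb E_P|\widehat\theta-\theta_{\widehat\delta}(P)|\le|I_3|^{-1/2}+C\delta^{\kappa+1}h^\beta G+2/n\le C\rho_n.\tag{4}$$

### B.2 Lower bound for the atom term

A perturbation at one location is not enough, because the procedure could select another. The prior below perturbs the whole window.

**Proposition 2 (Anti-concentration at the selected threshold).** *There is a prior on $\mathcal M$ such that every admissible $\widehat\delta$ and every data-dependent interval $\widehat C$ satisfy*
$$\mathbb P\big\{\theta_{\widehat\delta}(P)\in\widehat C,\ \operatorname{len}(\widehat C)\le c\,\delta^{\kappa+1}h^\beta G\big\}\le1/4.$$
*Here $\mathbb P$ is the joint law of $P$, the sample, and the auxiliary randomness.*

*Proof.* **1. The prior.** Use the levels
$$\mathcal J=\{K\}\ \ (\beta<\tfrac12),\qquad\mathcal J=\{-K+1,\dots,K\}\ \ (\beta=\tfrac12),\qquad\mathcal J=\{-K\}\ \ (\beta>\tfrac12).$$
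Put $M=|\mathcal J|$. In each case $V=B_j\sigma_j$ is constant on $\mathcal J$. Set $\lambda=V^{1/2}(M\Lambda)^{-1/4}$. By (2),
$$M\lambda\asymp h^\beta G.\tag{5}$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\phi_{jk}(a)=\phi(a/g_j-k)$ and $k_j(u)=\lfloor u/g_j+1/2\rfloor$, so that $\phi_{j,k_j(u)}(u)=1$. At level $j$, let $k$ range over the values of $k_j$ on $[\delta,\delta+\eta]$. Define
$$\mu_z(a)=\frac12+a_0\sum_{j\in\mathcal J}B_j\sum_k\tanh(z_{jk})\phi_{jk}(a).$$
Under $P_z$, the strata have equal mass, $\pi_x(a)=(\kappa+1)a^\kappa$, and $Y$ is Bernoulli with mean $\mu_z(A)$.

At most two bumps overlap at each level. So the $m$th derivative of the level-$j$ term is bounded by $Ca_0g_j^{\beta-m}$ for $m\le\ell+1$. Between $a$ and $a'$, its $\ell$th derivative therefore changes by at most
$$Ca_0g_j^{\beta-\ell}\min\{1,|a-a'|/g_j\}.$$
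For one level, this is at most $Ca_0|a-a'|^{\beta-\ell}$. For $\beta=1/2$, its sum over dyadic levels is at most $Ca_0|a-a'|^{1/2}$. Also $\|\mu_z-1/2\|_\infty\le CB_{-K}\le1/4$. By Taylor's theorem, a small constant $a_0\in(0,1]$ ensures $P_z\in\mathcal M$ for all $z$.

Take the coefficients independent, with
$$z_{jk}\sim N(0,v_j),\qquad v_j=\epsilon_0\frac{\sigma_j}{B_j}\sqrt{\frac M\Lambda},$$
where $\epsilon_0\in(0,1]$ is fixed in Step 3. Lemma 1(b) gives $\sum_{j\in\mathcal J}v_j\le C\epsilon_0M$.

**2. The selected scores are controlled by the budget.** Each $\phi_{jk}$ is nonzero at a binomial number of the $A_i$, with mean at most $Cn\delta^\kappa g_j\le C\sigma_j^{-2}$. Let $\mathcal E$ be the event that all these counts are at most $C_1\sigma_j^{-2}$. Since $\sigma_j^{-2}\ge n^c$, Bernstein's inequality and a union bound give $\mathbb P(\mathcal E^c)\le1/24$ for a suitable $C_1$.

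Define
$$\chi_i=\frac{Y_i-\mu_z(A_i)}{\mu_z(A_i)\{1-\mu_z(A_i)\}},\qquad\zeta_{jk}=\sigma_j\sum_i\phi_{jk}(A_i)\chi_i.$$
Fix $z$ and a design in $\mathcal E$. The $\chi_i$ are then independent, centered, and bounded by four. For a fixed pattern $\mathbf k=(k_j)_{j\in\mathcal J}$, put $\zeta_{\mathbf k}=(\zeta_{jk_j})_j\in\mathbb R^M$. Hoeffding's lemma and Lemma 2 give
$$\mathbb Ee^{\langle y,\zeta_{\mathbf k}\rangle}\le e^{C_2\|y\|^2}\qquad(y\in\mathbb R^M).$$
Put $c_2=1/(8C_2)$ and integrate over $y\sim N(0,2c_2\mathrm{Id})$. This yields $\mathbb Ee^{c_2\|\zeta_{\mathbf k}\|^2}\le2^{M/2}$.

Let $\widehat k_j=k_j(\widehat\delta)$, $\widehat{\mathbf k}=(\widehat k_j)_j$, and $\widehat\zeta=\zeta_{\widehat{\mathbf k}}$. Apply the variational inequality $\mathbb E_QF\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^F$, taking $Q$ to be the conditional law of $(\widehat{\mathbf k},Y_{1:n})$ and $Q_0$ the product of its marginals. Averaging over designs gives
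$$c_2\,\mathbb E_{P_z}\big[\mathbf 1_{\mathcal E}\|\widehat\zeta\|^2\big]\le I_{P_z}(\widehat{\mathbf k};Y_{1:n}\mid\text{design})+M.$$
By data processing, the information is at most $b$. It is also at most the logarithm of the number of patterns. Each $k_j$ has at most $1+\eta/g_j$ jumps on the window, so there are at most $C2^K(1+\eta/h)$ patterns. The information is therefore at most $\Lambda+CK$. Since $M\le2K\le C\Lambda$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat\zeta\|^2\big]\le C_3\Lambda,\tag{6}$$
where $C_3$ does not depend on $\epsilon_0$.

**3. The selected coefficients are rarely large.** Let $\mathcal D$ denote the sample together with the auxiliary randomness. Given $\mathcal D$, the posterior density is
$$f(z)\propto\exp\Big\{\mathcal L(z)-\sum_{j,k}\frac{z_{jk}^2}{2v_j}\Big\},$$
where $\mathcal L$ is the Bernoulli log-likelihood. Both $\mathcal L$ and its gradient are bounded in $z$, and
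$$\partial_{jk}\mathcal L=a_0(B_j/\sigma_j)\tanh'(z_{jk})\zeta_{jk}.$$
The identity $\int\partial_{jk}(z_{jk}f)=0$ gives
$$\mathbb E[z_{jk}^2\mid\mathcal D]=v_j+a_0\epsilon_0\sqrt{M/\Lambda}\ \mathbb E[z_{jk}\tanh'(z_{jk})\zeta_{jk}\mid\mathcal D].$$
Since $0<a_0\tanh'\le1$, the arithmetic–geometric mean inequality yields
$$\mathbb E[z_{jk}^2\mid\mathcal D]\le2v_j+\epsilon_0^2(M/\Lambda)\,\mathbb E[\zeta_{jk}^2\mid\mathcal D].$$
The pattern $\widehat{\mathbf k}$ is a function of $\mathcal D$, so we may take $k=\widehat k_j$. Put $\widehat z=(z_{j\widehat k_j})_j$. Summing over $j$ and using (6) gives $\mathbb E[\mathbf 1_{\mathcal E}\|\widehat z\|^2]\le C\epsilon_0M$. Fix $\epsilon_0$ so that this is at most $M/48$. By Markov's inequality, the event
$$\mathcal H=\mathcal E\cap\{\|\widehat\zeta\|^2\le24C_3\Lambda\}\cap\{\|\widehat z\|^2\le M/2\}$$
has probability at least $7/8$.

**4. The posterior is spread in one direction.** Fix $\mathcal D$. Let $w$ have entry $\lambda/B_j$ at each position $(j,\widehat k_j)$ and zero elsewhere. Take $z$ for which $\mathcal H$ holds, and $y\in[0,1]$. We claim that
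$$\log f(z+yw)+\log f(z-yw)-2\log f(z)\ge-C.\tag{7}$$
The prior contributes $-y^2\sum_j\lambda^2/(B_j^2v_j)=-y^2/\epsilon_0$.

For the likelihood, write
$$\Delta_\pm=\mu_{z\pm yw}-\mu_z=\sum_jd_j^\pm\phi_{j\widehat k_j}.$$
Since $|\tanh'|\le1$ and $|\tanh''|\le1$,
$$|d_j^\pm|\le\lambda,\qquad|d_j^++d_j^-|\le\frac{\lambda^2}{B_j}=\frac{\sigma_j}{\sqrt{M\Lambda}}.$$
All success probabilities lie in $[1/4,3/4]$, so Taylor's theorem gives
$$\mathcal L(z\pm yw)-\mathcal L(z)\ge\sum_i\chi_i\Delta_\pm(A_i)-8\sum_i\Delta_\pm(A_i)^2.$$
On $\mathcal H$, the sum of the two linear terms has absolute value at most
$$\sum_j\frac{|\zeta_{j\widehat k_j}|}{\sqrt{M\Lambda}}\le\frac{\|\widehat\zeta\|}{\sqrt\Lambda}\le C.$$
By Lemmas 2 and 1(b), each quadratic term is at most
$$C\lambda^2\sum_{j\in\mathcal J}\sigma_j^{-2}=\frac C{\sqrt{M\Lambda}}\sum_{j\in\mathcal J}\frac{B_j}{\sigma_j}\le C.$$
This proves (7).

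It follows that $f(z+yw)+f(z-yw)\ge cf(z)$ for $y\in[0,1]$. Integrating over $y$ gives
$$f(z)\le C\int_{\mathbb R}f(z+yw)\,dy.$$
Thus, on each line $y\mapsto z^0+yw$, the conditional posterior density of $y$ is at most $C$ wherever $\mathcal H$ holds.

**5. The target moves along that direction.** On such a line, put $T(y)=\theta_{\widehat\delta}(P_z)$ with $z=z^0+yw$. Then
$$T'(y)=a_0\lambda\sum_j\tanh'(z_{j\widehat k_j})\Big\{\widehat\delta^{\kappa+1}+\int_{\widehat\delta}^1\phi_{j\widehat k_j}(a)(\kappa+1)a^\kappa\,da\Big\}>0.$$
Since $\tanh'(s)\ge1-s^2$, this derivative is at least $a_0\delta^{\kappa+1}M\lambda/2$ wherever $\mathcal H$ holds. Because $T$ is increasing, the set of $y$ at which $\mathcal H$ holds and $T(y)\in\widehat C$ has Lebesgue measure at most $2\operatorname{len}(\widehat C)/(a_0\delta^{\kappa+1}M\lambda)$.

Apply the density bound of Step 4, integrate over lines, and use (5). The result is
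$$\mathbb P\big\{\mathcal H,\ \theta_{\widehat\delta}(P_z)\in\widehat C\mid\mathcal D\big\}\le\frac{C\operatorname{len}(\widehat C)}{\delta^{\kappa+1}h^\beta G}.$$
For small $c$, this is at most $1/8$ whenever $\operatorname{len}(\widehat C)\le c\,\delta^{\kappa+1}h^\beta G$. Adding $\mathbb P(\mathcal H^c)\le1/8$ completes the proof. ∎

### B.3 Proofs of the theorems

*Proof of Theorems 1 and 2.* For $\delta>\delta_{{\rm crit},n}$, the risk upper bound is (4). For $\delta\le\delta_{{\rm crit},n}$, inequality (1) and the boundedness of $G_\beta$ on $[1,\infty)$ give $r_n\asymp\rho_n\asymp n^{-1/2}$, so Proposition 1 applies. Markov's inequality then proves that Algorithm 2 is honest.

For the root-$n$ lower bound, use the design of Section B.2 and Bernoulli outcomes with constant means $1/2$ and $1/2+\varepsilon n^{-1/2}$. Under either law, $\theta_u$ equals that constant for every $u$. The chi-squared divergence of the product laws is at most $e^{4\varepsilon^2}-1$. Choose $\varepsilon$ so that their total variation distance $\mathrm{TV}$ is at most $(1-2\alpha)/2$.

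The two-point inequality gives risk at least $(1-\mathrm{TV})\varepsilon n^{-1/2}/2$. Under the first law, an honest interval contains both constants with probability at least $1-2\alpha-\mathrm{TV}$. Both criteria are therefore at least $cn^{-1/2}$. This suffices when $\delta\le\delta_{{\rm crit},n}$.

Otherwise, let $\Delta=c\,\delta^{\kappa+1}h^\beta G$ be the length in Proposition 2. Applying that proposition to $[\widehat\theta-\Delta/2,\widehat\theta+\Delta/2]$ shows that every procedure has Bayes risk at least $3\Delta/8$. For an honest interval, it gives
$$\mathbb P\{\operatorname{len}(\widehat C)>\Delta\}\ge1-\alpha-\tfrac14\ge\tfrac14.$$
Both criteria are thus at least $\Delta/4$. Combining this with the root-$n$ bound gives $c\rho_n$. ∎

*Proof of Theorem 3.* The ratio $\rho_n/r_n$ tends to zero exactly when $\sqrt n\,\delta^{\kappa+1}h^\beta\to\infty$ and $G_\beta(\Lambda)\to0$. By Lemma 1(a), inequality (1) is sharp in order when $\delta>\delta_{{\rm crit},n}$. So the first condition is equivalent to $\delta/\delta_{{\rm crit},n}\to\infty$. The second is equivalent to $\Lambda\to\infty$. This proves the first statement.

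In the second statement, $h\asymp n^{-1/(2\beta+1)}$ and $\Lambda\asymp\log n$. Substitution gives Table 1.

For the third statement, thresholds $\delta\le\delta_{{\rm crit},n}$ have root-$n$ risk. For larger thresholds, Lemma 1(a) gives $\Lambda\asymp\log n$, and hence
$$\sqrt n\,\rho_n\asymp1+(\delta/\delta_{{\rm crit},n})^{\Xi/(2\beta+1)}G_\beta(\log n).$$
This is bounded exactly under the stated condition. ∎

*Proof of Theorem 4.* For the upper bounds, take $\widehat\delta=\delta$ and use Proposition 1 with Markov's inequality. The root-$n$ lower bound above applies unchanged. It remains to prove the atom lower bound when $\delta>0$.

Keep the same design and Bernoulli outcomes. Choose $g>0$ so small that, with probability at least $7/8$, all treatments are more than $2g$ apart. Let
$$\mu_z(a)=\tfrac12+\sum_kz_k\phi(a/g-k),$$
where the finitely many relevant $z_k$ are independent and uniform on $[-1/8,1/8]$. This regression is continuous with values in $[1/4,3/4]$.

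Put $\widehat k=\lfloor\widehat\delta/g+1/2\rfloor$. On the separation event, each coefficient affects at most one likelihood factor, and that factor lies in $[1/4,3/4]$. Given the data, the auxiliary randomness, and the other coefficients, the density of $z_{\widehat k}$ is therefore at most $12$. The target is affine in $z_{\widehat k}$ with slope at least $\delta^{\kappa+1}$. Hence
$$\mathbb P\big\{\theta_{\widehat\delta}(P_z)\in\widehat C,\ \operatorname{len}(\widehat C)\le\delta^{\kappa+1}/96\big\}\le\tfrac18+\tfrac18.$$
As in the proof of Theorems 1 and 2, both criteria are at least $c\delta^{\kappa+1}$. ∎
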